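# Aggregated Effects under Staggered Adoption: An Exact Variance Bound and the Cost of the Four-Block Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a low-rank panel with staggered adoption, the untreated cells form a staircase. Xia, Yan and Wainwright estimate each treated block from a four-block piece of this staircase, and propose intervals for weighted sums of treatment effects. We determine how short such intervals can be. We assume a fixed design, bounded rank, incoherence, sub-block conditioning, a no-cancellation condition on the weights, and a diverging signal-to-noise ratio. The optimal variance comes from inclusion–exclusion over the corners of the staircase. For Gaussian noise and any number of adoption dates, we prove a local minimax lower bound with the exact constant. When the number of dates is small relative to the signal-to-noise ratio, we attain this bound with an interval that remains valid for unequal but comparable noise variances.

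There are two consequences. First, in an $n\times n$ panel with $m$ never-treated units and $m$ common pre-treatment periods, the four-block reduction can inflate the variance of a block average by a factor of order $n/m$. Second, suppose that both factor spaces contain the constants. Then no $N\times T$ staircase with $S=o(NT)$ untreated cells allows a variance below $(1-o(1))\,\sigma^2\log^2(NT/S)/S$ for the overall average effect. If $S\gg\max\{N,T\}\log(NT/S)$, a hyperbolic staircase attains this order, and attains the constant when the mean matrix is constant.

## 1 Introduction

When a policy is adopted by different units at different dates, its evaluation requires the outcomes that the treated units would have had without it. Matrix completion methods model the means of these outcomes by a low-rank matrix, observed with noise on the untreated cells. After the units are sorted by adoption date, those cells form a staircase.

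Xia, Yan and Wainwright [XYW24] handle the staircase by a reduction. For each treated block, they keep one fully observed horizontal strip and one fully observed vertical strip, and apply the four-block estimator of Bai and Ng [BN21]. For a single entry, the discarded cells are of no value at first order [YW24]. However, policy conclusions often concern sums over both units and years. An example from [XYW24] is the number of infant deaths averted by Medicaid expansion between 2014 and 2020. Appendix C of that paper proposes intervals for such bilinear forms without proving a guarantee. We ask how far those intervals can be improved.

Our first contribution is the optimal length, including its constant. We work with bounded rank, the incoherence and conditioning assumptions of [XYW24], and weights whose partial sums do not cancel. Theorem 1 is a non-asymptotic lower bound for Gaussian noise, with an error term that does not depend on the number of adoption dates. Theorem 2 gives a matching interval, provided that the two strips grow in width and the number of dates times an inverse signal-to-noise ratio tends to zero.

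Our second contribution is to evaluate this bound. Corollary 1 shows that every method confined to the four-block data can lose a polynomial factor, even with only two adoption dates. Theorem 3 identifies a limit that no choice of staircase removes. When the factor spaces contain the constants, and $S=o(NT)$ cells are untreated, $\nu$ adoption dates force the overall average effect to have variance at least of order
$$\frac{\sigma^2}{S}\Big(2\nu\sinh\frac{\log(NT/S)}{2\nu}\Big)^2 .$$
This order is attained if $S\gg\max\{N,T\}\log(NT/S)$. The factor multiplying $\sigma^2/S$ falls from about $NT/S$ for one date to $\log^2(NT/S)$ for many.

Section 2 sets up the problem and discusses earlier work. Section 3 states the lower bound and the routine that attains it. Section 4 develops the two consequences, and Section 5 concludes. The main proofs are in the appendices.

## 2 Background and problem formulation

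### 2.1 Panel data with staggered adoption

**The staircase.** Fix $k\ge2$ and integers $0<n_1<\dots<n_k=N$ and $T=t_1>\dots>t_k>0$. The untreated cells form the non-random set
$$\Omega=\bigcup_{j=1}^k\,[n_j]\times[t_j].$$
There are $k-1$ adoption dates. We call $(n_j,t_j)$ an *outer corner* and $(n_j,t_{j+1})$ an *inner corner*. With $n_0=t_{k+1}=0$, define cohorts $I_j=(n_{j-1},n_j]$ and stages $J_j=(t_{j+1},t_j]$. Stages are numbered backwards in time, so $I_l\times J_p$ is untreated exactly when $l\le p$. We write $m=\min\{n_1,t_k\}$.

For $(i,t)\in\Omega$ we observe $Y_{it}=M^\star_{it}+E_{it}$. The noise variables are independent and centered, with standard deviations $\sigma_{it}$ and maximum $\sigma$. The treated outcomes are unrestricted and carry no information about $M^\star$.

**Low-rank factor model.** The matrix $M^\star$ has rank $r$. We scale its singular value decomposition as $M^\star=U\Lambda V^\top$, with $U^\top U=NI$ and $V^\top V=TI$. Let $\lambda$ be the smallest diagonal entry of $\Lambda$, and let $u_i^\top$ and $v_t^\top$ be the rows of $U$ and $V$.

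Let $U_{(j)}$ be $U$ with the rows after $n_j$ set to zero, and let $V_{(j)}$ be $V$ with the rows after $t_j$ set to zero. For all $j,i,t$, we assume
$$G_j:=U_{(j)}^\top U_{(j)}\succeq c_\ell n_jI,\qquad H_j:=V_{(j)}^\top V_{(j)}\succeq c_\ell t_jI,\qquad \|u_i\|^2,\ \|v_t\|^2\le\mu r. \tag{A}$$
These conditions follow from those that [XYW24] impose on their four-block subproblems. Their inverse signal-to-noise ratio, for the bottom-right block, is
$$\rho=\frac{\sigma}{\lambda\sqrt m}.$$
We make no assumption on the condition number of $\Lambda$.

**Aggregated effects.** Given weights $c_1\in\mathbb R^N$ and $c_2\in\mathbb R^T$, let $W_{it}=c_{1i}c_{2t}\mathbf 1\{(i,t)\notin\Omega\}$. The weighted sum of the treatment effects $Y_{it}-M^\star_{it}$ equals $\langle W,Y\rangle-\theta(M^\star)$, where
$$\theta(M)=\langle W,M\rangle .$$
It therefore suffices to study $\theta$. This class includes individual effects, weighted effects at one date, bilinear forms of one block, and the overall average effect. Without loss of generality, $c_1$ vanishes on $I_1$ and $c_2$ vanishes on $J_k$. Except in Section 4.2 and Appendix D, both are unit vectors.

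Write $c[I]$ for the vector $c$ with its entries outside $I$ set to zero, and put
$$c_1^{>j}=c_1[(n_j,N]],\qquad c_2^{>j}=c_2[(t_j,T]],\qquad a_j=U^\top c_1^{>j},\qquad b_j=V^\top c_2^{>j}.$$
Our no-cancellation condition is
$$\|a_j\|\le C_0\|a_l\|\quad\text{and}\quad\|b_l\|\le C_0\|b_j\|\qquad\text{for all } l\le j. \tag{B}$$

The first inequality holds with $C_0=1$ if $c_1$ is supported on one cohort. It holds with $C_0=\sqrt{\mu r}$ if $c_1\ge0$ and $\mathbf 1\in\operatorname{col}(U)$, since then $\|c_1^{>j}\|_1\le\|a_j\|\le\sqrt{\mu r}\,\|c_1^{>j}\|_1$. The same remarks apply to $c_2$.

The symbols $\lesssim$, $\asymp$, $c$ and $C$ hide constants that depend only on $r,\mu,c_\ell,C_0$ and the noise constants of Theorem 2. They never depend on $k$.

### 2.2 Past work

Yan and Wainwright [YW24] proved the instance optimality of the four-block reduction for single entries. Bordino, Berrett and Klopp [BBK26] study bilinear forms in multilayer panels. For four-block designs they obtain upper and lower bounds that match up to constant, rank and logarithmic factors, and they treat staircases by an anchored four-block reduction. Their Assumption A4 keeps the analogues of $a_j$ and $b_j$ bounded. The losses found here arise for averages, where these vectors grow.

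In additive models, least squares imputation is efficient [BJS24], and its precision is governed by the observation graph [JW19]. Chen, Xi and Yu [CXY24] identify the entrywise variance with an effective resistance, and build hard instances from voltages. Our lower bound uses a matrix-valued, multiplicative version of that idea. Electrical networks on staircase graphs also appear in [EW04].

For interactive effects, Arkhangelsky and Samkov [AS24] give a sequential algorithm for the least squares oracle that knows the factor spaces. They match this oracle using averages over large cohorts, with $T$ fixed. The weights in Proposition 1 are those of the same kind of oracle. What we add is their closed form, a finite-sample lower bound against all estimators, and attainability when both dimensions grow. Xiong et al. [XABI19] optimize staggered rollouts for effects shared across units, whereas the effects here are unrestricted. We do not know of an earlier form of Theorem 3.

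## 3 Optimal intervals for aggregated effects

### 3.1 Inclusion–exclusion over the corners

Define
$$x_j=G_j^{-1}a_j,\quad \zeta_j=U_{(j)}x_j,\qquad y_j=H_j^{-1}b_j,\quad \eta_j=V_{(j)}y_j .$$
Thus $\zeta_j$ is the shortest weighting of the first $n_j$ units that reproduces the weighted loading of the remaining units. The vector $\eta_j$ does the same for periods. Note that $\zeta_k=0$ and $\eta_1=0$. Put
$$f_j=\zeta_j-c_1^{>j},\qquad g_j=\eta_j-c_2^{>j},\qquad d_j=g_j-g_{j+1}\ \ (j<k),\qquad d_k=0 .$$
Starting from $W$, we add one term for each outer corner and subtract one for each inner corner:
$$\Psi=W+\sum_{j=1}^kf_jg_j^\top-\sum_{j=1}^{k-1}f_jg_{j+1}^\top. \tag{1}$$
Let $\mathbb T=\{UA^\top+BV^\top: A\in\mathbb R^{T\times r},\,B\in\mathbb R^{N\times r}\}$ be the tangent space to the rank-$r$ matrices at $M^\star$.

**Proposition 1.** *Suppose that all $G_j$ and $H_j$ are invertible. Then $\Psi$ is supported on $\Omega$ and satisfies $\Psi-W\perp\mathbb T$. It has the smallest Frobenius norm among matrices with these two properties, and*
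$$\Gamma:=\|\Psi\|_F^2=\sum_{j=1}^k\|c_1[I_j]\|^2\|\eta_j\|^2+\sum_{j=1}^{k-1}\|\zeta_j\|^2\|d_j\|^2. \tag{2}$$

See Appendix A for the proof. It rests on the mutual orthogonality of the $d_j$, which is the same fact as the orthogonality of recursive residuals in regression [BDE75].

From now on we assume $\Gamma>0$, and set
$$\tilde\rho=\rho\,\big(1+(m\Gamma)^{-1/2}\big).$$
Requiring $\tilde\rho$ to be small excludes targets whose first-order variance is degenerate. It plays the role of the two signal conditions in [XYW24, Theorem 2].

### 3.2 A lower bound with the exact constant

Let $\mathcal N(\delta)$ be the set of matrices $U'\Lambda V'^\top$ in which each row of $U'$ and $V'$ is within distance $\delta$ of the corresponding row of $U$ and $V$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (A) and (B), and let the noise be i.i.d. $N(0,\sigma^2)$. For all $L\ge1$ and $z>0$, every estimator $\hat\theta$ satisfies*
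$$\inf_{M\in\mathcal N(CL\rho)}\mathbb P_M\Big[\,|\hat\theta-\theta(M)|\le z\sigma\sqrt\Gamma\,\Big]\le2\Phi(z)-1+C\Big(\frac1L+L^2\tilde\rho\Big).$$

See Appendix B for the proof. If $\tilde\rho\to0$, the choice $L=\tilde\rho^{-1/3}$ makes both the neighborhood and the error term shrink to zero. Coverage $1-\alpha$ on that neighborhood then requires half-length at least $(1-o(1))\,\Phi^{-1}(1-\alpha/2)\,\sigma\sqrt\Gamma$. Gaussian noise belongs to the model of [XYW24], so the bound applies to every procedure that is valid in that model.

**Some proof intuition.** We need a curve of rank-$r$ matrices whose untreated part moves in the direction $\Psi$. Moving the factors along straight lines leaves a quadratic error in every untreated cell, and these errors can accumulate in a large panel. Instead, we multiply the factors by ordered products of $r\times r$ matrices taken along the staircase. In each cell, all terms of the product cancel except those between its cohort and its stage. The remaining errors are summable uniformly in $N$, $T$ and $k$.

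### 3.3 A routine that attains the bound

The routine uses unit and period weights jointly, as in synthetic difference-in-differences [AAHIW21]. To avoid attenuation, it uses one noisy measurement of the loadings as an instrument for another, a classical device for errors in variables.

**Algorithm `ChainConf`.** *Input:* the data, the rank $r$, the weights, a level $\alpha$ and an integer $h$.

1. **Hold out.** Draw disjoint sets $R_1,R_2,R_3\subset[n_1]$ and disjoint sets $C_1,C_2,C_3\subset[t_k]$, each of size $h$, uniformly at random. Call the other rows and columns *retained*.

2. **Measure the factors.** For $s=1,2,3$, compute the rank-$r$ truncated SVD $(\hat U_s,\hat\Sigma_s,\hat V_s)$ of $Y_{R_s,C_s}$. Set $Q^s=Y_{\cdot,C_s}\hat V_s$ and $P^s=Y_{R_s,\cdot}^\top\hat U_s$, and set the rows with non-retained indices to zero.

3. **Estimate the weights.** Truncating $Q^s$ like $U$ and $P^s$ like $V$, compute
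$$\hat\zeta_j=Q^1_{(j)}\big(Q^{2\top}_{(j)}Q^1_{(j)}\big)^{-1}Q^{2\top}c_1^{>j},\qquad \hat\eta_j=P^1_{(j)}\big(P^{2\top}_{(j)}P^1_{(j)}\big)^{-1}P^{2\top}c_2^{>j}.$$
Form $\hat\Psi$ by using these vectors in (1).

4. **Form the interval.** With $\hat M=Q^3\hat\Sigma_3^{-1}P^{3\top}$, compute
$$\hat\theta=\sum_{\Omega}\hat\Psi_{it}Y_{it},\qquad \hat v=\sum_\Omega\hat\Psi_{it}^2(Y_{it}-\hat M_{it})^2 .$$

*Output:* the interval $[\hat\theta\pm\Phi^{-1}(1-\alpha/2)\,\hat v^{1/2}]$.

**Theorem 2.** *Consider any sequence of problems that satisfy (A), (B), $\|E_{it}\|_{\psi_2}\lesssim\sigma$ and $\sigma_{it}\gtrsim\sigma$, with fixed rank and fixed constants. Suppose that*
$$h\to\infty,\qquad h/m\to0,\qquad k\tilde\rho\,m/h\to0. \tag{3}$$
*Let $v=\sum_\Omega\Psi_{it}^2\sigma_{it}^2$. Then $(\hat\theta-\theta(M^\star))/\sqrt v$ converges in law to $N(0,1)$, and $\hat v/v\to1$ in probability. In particular, the coverage of `ChainConf` tends to $1-\alpha$.*

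See Appendix C for the proof. A sequence $h$ satisfying (3) exists whenever $m\to\infty$ and $k\tilde\rho\to0$. We always have $v\le\sigma^2\Gamma$, with equality for constant variances. Thus the length matches Theorem 1.

## 4 Two consequences

### 4.1 The cost of the four-block reduction

Let $c_1$ be supported on the first adopters $I_k$, and $c_2$ on the final stage $J_1$. For this block, the routine of [XYW24] uses only the cells
$$\Omega_4=([n_1]\times[T])\cup([N]\times[t_k]).$$
Put $a=U^\top c_1$ and $b=V^\top c_2$. Define $A_j=a^\top G_j^{-1}a$, $B_1=0$, and $B_j=b^\top H_j^{-1}b$ for $j\ge2$.

**Corollary 1.** *Assume (A). For this target,*
$$\Gamma=A_1+B_k+\sum_{j=1}^{k-1}A_j(B_{j+1}-B_j).$$
*For estimators that use only the cells in $\Omega_4$, Theorem 1 holds with $\Gamma$ replaced by*
$$\Gamma_4=A_1+B_k+A_1B_k .$$
*Moreover,*
$$1\le\frac{\Gamma_4}{\Gamma}\le1+C\min\Big\{\frac{\|c_1\|_1^2}{n_1},\frac{\|c_2\|_1^2}{t_k}\Big\}. \tag{4}$$
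*For $n$ even and $m<n/2$, take the outer corners $(m,n)$, $(n/2,n/2)$, $(n,m)$, uniform weights and a constant matrix $M^\star$. Then $\Gamma_4/\Gamma\ge n/(8m)$, so the order of (4) is attained.*

*Proof.* Condition (B) holds with $C_0=1$. For $j<k$ we have $\|\zeta_j\|^2=A_j$, and orthogonality gives $\sum_{l\le j}\|d_l\|^2=\|g_{j+1}\|^2=1+B_{j+1}$. Substituting in (2) gives the formula for $\Gamma$. The set $\Omega_4$ is itself a staircase with two outer corners, and applying Theorem 1 to it gives the second claim.

Since $A_j$ decreases and $B_j$ increases, $A_1+B_k\le\Gamma\le\Gamma_4$. Hence $\Gamma_4/\Gamma\le1+\min\{A_1,B_k\}$, and (A) yields (4).

In the example, $A_1=B_3=A:=n/(2m)$ and $A_2=B_2=1$. Therefore $\Gamma=4A-1$ and $\Gamma_4=A^2+2A$. ∎

For a single unit or a single period, (4) shows that the reduction loses only a factor $1+O(1/m)$, in agreement with [YW24]. In the example, if $\lambda\gtrsim\sigma$ and $m\to\infty$, both theorems apply. `ChainConf` is then shorter than any locally valid four-block interval by a factor of at least $(1-o(1))\sqrt{n/(8m)}$.

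**A missing term in the four-block variance.** Take $k=2$ and constant noise variance. The variance proposed in [XYW24, Appendix C] is then $\sigma^2(A_1+B_2)$. It omits the term $\sigma^2A_1B_2$, which comes from the top-left block. By Theorem 1, as $\tilde\rho\to0$, any interval of half-length $z\sigma\sqrt{A_1+B_2}$ has worst-case local coverage at most
$$2\Phi\Big(z\sqrt{\tfrac{A_1+B_2}{A_1+B_2+A_1B_2}}\Big)-1+o(1),$$
however it is centered. For a block average with four equal blocks and constant $M^\star$, this is about $0.89$ at nominal level $0.95$. It tends to zero when $A_1$ and $B_2$ both diverge.

### 4.2 The best possible staircase

We now consider the average of $M^\star$ over all treated cells. Let $\bar\Gamma$ be the value of (2) for the corresponding weights. For $\nu\ge1$, define
$$F_\nu(\xi)=\Big(2\nu\sinh\frac{\xi}{2\nu}\Big)^2 .$$

**Theorem 3.** *(a) Assume (A), $\mathbf 1\in\operatorname{col}(U)$ and $\mathbf 1\in\operatorname{col}(V)$. Then*
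$$\bar\Gamma\ \ge\ \Gamma_0(\Omega):=\Big(\frac{NT}{|\Omega^c|}\Big)^2\sum_{(i,t)\notin\Omega}\frac1{i(i-1)\,t(t-1)}-\frac1{|\Omega^c|},$$
*with equality when $M^\star$ is constant.*

*(b) Let $\Gamma^*(S,\nu)$ be the minimum of $\Gamma_0$ over staircases with at most $S$ untreated cells and at most $\nu$ adoption dates. Suppose that $\xi:=\log(NT/S)\to\infty$ and $S/(\xi\max\{N,T\})\to\infty$. Then, for any sequence $\nu\ge1$,*
$$\Gamma^*(S,\nu)\asymp\frac{F_\nu(\xi)}{S}$$
*with universal constants. The ratio of the two sides tends to one if $\nu\to\infty$. The lower bounds require only $\xi\to\infty$.*

*(c) The upper bounds in (b) are attained by a staircase whose outer corners, before rounding, are geometrically spaced on a hyperbola. On that staircase, $\bar\Gamma\lesssim F_\nu(\xi)/S$ for every $M^\star$ that satisfies (A).*

See Appendix D for the proof. Part (a) explains the hyperbola. Each treated cell carries a price of about $(it)^{-2}$, whatever the rest of the design, so the cells to leave untreated are those with the smallest product $it$.

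Condition (B) is automatic in the setting of (a). Theorem 1 therefore turns the lower bounds into bounds on interval length whenever $\tilde\rho\to0$. No staircase then permits a locally valid interval with half-length below
$$(1-o(1))\;\Phi^{-1}(1-\alpha/2)\;\frac{\sigma\log(NT/S)}{\sqrt S}.$$
For comparison, in an additive model, $S$ untreated cells spread evenly over rows and columns would give variance $\sigma^2/S$. The logarithm is thus a cost of irreversible adoption.

For example, take $N=T=n$ and $S=n^{3/2}$.

| Adoption dates | $\Gamma^*(S,\nu)$ |
|---|---|
| one (a four-block design) | $\asymp n^{-1}$ |
| a fixed number $\nu$ | $\asymp n^{-3/2+1/(2\nu)}$ |
| $\log^2n$ or more | $(\tfrac14+o(1))\,n^{-3/2}\log^2n$ |

If $\lambda\gtrsim\sigma$ and $\nu\lesssim\log^2n$, the hyperbolic designs in this example have $m\gtrsim\sqrt n/\log n$ and $k\tilde\rho\to0$. Hence `ChainConf` achieves these variances in the setting of (a), up to a constant factor when $M^\star$ is not constant.

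## 5 Discussion

The cells that the four-block reduction discards are negligible for one unit or one period. They can carry almost all of the usable precision for an average over both. Formula (1) shows how to use them, and Theorem 3 shows the limit of what any staircase can provide.

Several questions remain. Our lower bound allows any number of adoption dates, whereas our upper bound needs $k\tilde\rho\to0$, and we do not know whether that restriction is necessary. We have not tracked the dependence on the rank. Under heteroskedasticity, our interval is valid, and its length is optimal in the worst case over variances bounded by $\sigma^2$; we do not claim optimality for each variance profile. Finally, the design is fixed throughout, so the bounds do not cover inference based on randomized adoption dates.

## A Structure of the optimal weights

Transposing the panel preserves the form of (1). It exchanges $(\zeta,f)$ with $(\eta,g)$ and reverses the order of the corners. Each statement below therefore has a transposed version.

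### A.1 Proof of Proposition 1

Since $f_k=0$, equation (1) reads $\Psi=W+\sum_{j<k}f_jd_j^\top$. We also have $d_j=c_2[J_j]+\eta_j-\eta_{j+1}$, together with
$$W=\sum_{j<k}c_1^{>j}c_2[J_j]^\top,\qquad \sum_{j<k}c_1^{>j}(\eta_{j+1}-\eta_j)^\top=\sum_lc_1[I_l]\eta_l^\top .$$
Combining these identities gives
$$\Psi=\sum_lc_1[I_l]\eta_l^\top+\sum_{j<k}\zeta_jd_j^\top, \tag{5}$$
which is supported on $\Omega$. This step uses only the supports of $\zeta_j,\eta_j$ and the relations $\zeta_k=0$, $\eta_1=0$. It thus applies to $\hat\Psi$ too.

Since $U^\top f_j=0$ and $V^\top g_j=0$, we have $\Psi-W\perp\mathbb T$.

Put $D_j=x_j(y_j-y_{j+1})^\top$. For $(i,t)\in I_l\times J_p$ with $l\le p$, equation (5) gives
$$\Psi_{it}=c_{1i}\,y_l^\top v_t+\sum_{l\le j<p}u_i^\top D_jv_t+u_i^\top x_p\,d_p(t). \tag{6}$$
Writing $\sum_{l\le j<p}=\sum_{j<p}-\sum_{j<l}$ shows that $\Psi$ agrees on $\Omega$ with some $X\in\mathbb T$. If $\Psi'$ has the two stated properties, then $\langle\Psi'-\Psi,\Psi\rangle=\langle\Psi'-\Psi,X\rangle=0$. This proves minimality.

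The vector $d_j$ is supported on $[t_j]$, and $V^\top d_j=0$. On $[t_j]$, each $\eta_l$ with $l\le j$ and each $d_l$ with $l<j$ agrees with a vector in $\operatorname{col}(V)$. Hence all of them are orthogonal to $d_j$. For $l>j$, the vectors $c_1[I_l]$ and $\zeta_j$ have disjoint supports. The terms of (5) are therefore mutually orthogonal, which proves (2). ∎

### A.2 A technical lemma

Condition (A) gives $\|\zeta_j\|\asymp\sqrt{n_j}\|x_j\|\asymp\|a_j\|/\sqrt{n_j}$, and likewise for $\eta_j$. Write $\Delta_j=1/t_{j+1}-1/t_j$ and $\pi_j=\|\zeta_j\|\|d_j\|$, so that $\sum_j\pi_j^2\le\Gamma$. For $(i,t)\in I_l\times J_p$ with $l\le p$, define
$$e_{it}=|c_{1i}|\|y_l\|+\sum_{l\le j<p}\|D_j\|+\|x_p\||d_p(t)|.$$
By (6), $|\Psi_{it}|\lesssim e_{it}$.

**Lemma 1.** *Under (A) and (B):*

*(a) $\|D_j\|\lesssim\pi_j\sqrt{\Delta_j/n_j}$, and $\sum_{l\le j<p}\|D_j\|\lesssim\sqrt{\Gamma/(n_lt_p)}$.*

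*(b) $\max_\Omega e_{it}\lesssim\sqrt{\Gamma/m}$, and $\sum_\Omega e_{it}^4\lesssim\Gamma^2/m$.*

*(c) $\|\zeta_j\|\|g_{j+1}\|+\|f_j\|\|\eta_{j+1}\|\lesssim\sqrt\Gamma$, and $\|f_j\|\|g_{j+1}\|\lesssim1+\sqrt\Gamma$.*

*Proof.* (a) Let $y=y_j-y_{j+1}$. On $[t_{j+1}]$ we have $d_j=Vy$, so $t_{j+1}\|y\|^2\lesssim\|d_j\|^2$. Since $V^\top d_j=0$, we also have $H_{j+1}y=-V^\top d_j[J_j]$, so $t_{j+1}^2\|y\|^2\lesssim|J_j|\|d_j\|^2$. The first claim follows because $\min\{1/t_{j+1},|J_j|/t_{j+1}^2\}\le2\Delta_j$. The second follows by Cauchy–Schwarz.

(b) Up to constants, the three terms of $e_{it}$ are at most
$$\frac{|c_{1i}|\|\eta_l\|}{\sqrt{t_l}},\qquad\sqrt{\frac{\Gamma}{n_lt_p}},\qquad\frac{\|\zeta_p\||d_p(t)|}{\sqrt{n_p}} .$$
By (2), each is at most $\sqrt{\Gamma/m}$. Row $i$ has $t_l$ untreated cells and column $t$ has $n_p$, so the fourth powers of the first and third terms each sum to at most $\Gamma^2/m$. For the second term, use $\sum_l|I_l|/n_l^2\le2/n_1$ and $\sum_p|J_p|/t_p^2\le2/t_k$.

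(c) Orthogonality gives $\|g_{j+1}\|^2=\sum_{l\le j}\|d_l\|^2$, and (B) gives $\|\zeta_j\|\lesssim\|\zeta_l\|$ for $l\le j$. Hence $\|\zeta_j\|^2\|g_{j+1}\|^2\lesssim\sum_l\pi_l^2\le\Gamma$. The bound on $\|f_j\|\|\eta_{j+1}\|$ is the transposed statement. Finally,
$$\|f_j\|\|g_{j+1}\|\le\|\zeta_j\|\|g_{j+1}\|+\|c_1^{>j}\|\big(\|\eta_{j+1}\|+1\big),$$
and $\|c_1^{>j}\|\le\min\{1,\|f_j\|\}$. ∎

## B Proof of Theorem 1

We may assume that $L^2\tilde\rho$ is below a small constant, since the claim is otherwise trivial. Let $|s|\le L$ and $\varepsilon=s\sigma/\sqrt\Gamma$.

**Step 1: The curve.** Put $K_1=I$ and $K_{j+1}=K_j(I+\varepsilon D_j\Lambda^{-1})$. For every cell $(i,t)\in I_l\times J_p$, treated or not, define
$$M^s_{it}=\big(u_i^\top+\varepsilon c_{1i}y_l^\top\Lambda^{-1}\big)K_l^{-1}\cdot K_p\big(\Lambda v_t+\varepsilon x_pd_p(t)\big). \tag{7}$$
The first factor depends only on $i$, and the second only on $t$.

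By Lemma 1, both $|\varepsilon|\max e_{it}/\lambda$ and $|\varepsilon|\sum_j\|D_j\|/\lambda$ are $O(L\rho)$. Hence $K_l^{-1}$ and $\Lambda^{-1}K_p\Lambda=\prod_{j<p}(I+\varepsilon\Lambda^{-1}D_j)$ are within $O(L\rho)$ of the identity. It follows that $M^s\in\mathcal N(CL\rho)$.

**Step 2: The untreated cells.** For $l\le p$, the matrix $K_l^{-1}K_p$ is the ordered product of the factors $I+\varepsilon D_j\Lambda^{-1}$ over $l\le j<p$. Expand (7), and call a factor *active* in a monomial if its $\varepsilon$-term is chosen. A monomial with $q\ge1$ active factors contains exactly $q-1$ uncancelled copies of $\Lambda^{-1}$, and no uncancelled copy of $\Lambda$.

By (6), the monomials with $q=1$ sum to $\varepsilon\Psi_{it}$. Those with $q\ge2$ sum to $O(\varepsilon^2e_{it}^2/\lambda)$. Lemma 1(b) now gives
$$\Big(\sum_\Omega(M^s_{it}-M^\star_{it}-\varepsilon\Psi_{it})^2\Big)^{1/2}\lesssim\frac{\varepsilon^2\Gamma}{\lambda\sqrt m}=s^2\sigma\rho. \tag{8}$$

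**Step 3: The target.** Let $\dot M$ be the derivative of (7) in $\varepsilon$ at zero. It lies in $\mathbb T$ and equals $\Psi$ on $\Omega$. Proposition 1 thus gives $\langle W,\dot M\rangle=\langle\Psi,\dot M\rangle=\Gamma$.

Write $(I+\varepsilon D_j\Lambda^{-1})^{-1}=I-\varepsilon\tilde D_j\Lambda^{-1}$, where $\tilde D_j=(I+\varepsilon D_j\Lambda^{-1})^{-1}D_j$. Then $\|\tilde D_j-D_j\|\lesssim|\varepsilon|\|D_j\|^2/\lambda$. With $\omega_p=\langle c_2[J_p],d_p\rangle$, we have
$$\theta(M^s)=\sum_{l>p}\big(c_1[I_l]^\top U+\varepsilon\|c_1[I_l]\|^2y_l^\top\Lambda^{-1}\big)\,(I-\varepsilon\tilde D_{l-1}\Lambda^{-1})\cdots(I-\varepsilon\tilde D_p\Lambda^{-1})\,\big(\Lambda V^\top c_2[J_p]+\varepsilon\omega_px_p\big).$$
The monomials with at most one active factor, with $\tilde D_j$ replaced by $D_j$, sum to $\theta(M^\star)+\varepsilon\Gamma$.

For the remainder, let $j\le j'$ be the smallest and largest active middle indices, if there are any. If the left end is inactive, summing over $l>j'$ turns it into $a_{j'}^\top$. If the right end is inactive, summing over $p\le j$ turns it into $\Lambda b_{j+1}$. Summing over all choices between the two outermost active factors costs at most $\prod_j(1+|\varepsilon|\|\tilde D_j\|/\lambda)\lesssim1$.

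Splitting according to which ends are active, the remainder is at most $C\varepsilon^2\lambda^{-1}(\Theta_1+\Theta_2+\Theta_3+\Theta_4)$, where
$$\Theta_1=\sum_{l,p}\|c_1[I_l]\|^2\|y_l\|\,|\omega_p|\|x_p\|,\qquad \Theta_2=\sum_{j<l}\|c_1[I_l]\|^2\|y_l\|\|D_j\|\|b_{j+1}\|,$$
$$\Theta_3=\sum_{p\le j'}\|a_{j'}\|\|D_{j'}\||\omega_p|\|x_p\|,\qquad \Theta_4=\sum_{j\le j'}\|a_{j'}\|\|D_{j'}\|\|D_j\|\|b_{j+1}\|.$$
The diagonal terms of $\Theta_4$ account for $\tilde D_j-D_j$.

Cauchy–Schwarz and (2) give $\Theta_1\lesssim\Gamma/m$. By (B) and Lemma 1(a),
$$\Theta_2\lesssim\frac{\sqrt\Gamma}{m}\sum_l\|c_1[I_l]\|^2\|\eta_l\|^2\le\frac{\Gamma^{3/2}}m,\qquad \Theta_3\lesssim\frac{\sqrt\Gamma}{m}\sum_p\|\zeta_p\|\|c_2[J_p]\|\,\pi_p\le\frac{\Gamma^{3/2}}m .$$
The last step uses $\sum_p\|\zeta_p\|^2\|c_2[J_p]\|^2\le\Gamma$, which follows from the transposed form of (2).

For $\Theta_4$, condition (B) and Lemma 1(c) give $\|a_{j'}\|\|b_{j+1}\|\lesssim\sqrt{n_{j'}t_{j'+1}\Gamma}$. Both parts of Lemma 1(a) then yield
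$$\Theta_4\lesssim\sum_{j'}\sqrt{n_{j'}t_{j'+1}\Gamma}\cdot\pi_{j'}\sqrt{\frac{\Delta_{j'}}{n_{j'}}}\cdot\sqrt{\frac\Gamma{n_1t_{j'+1}}}=\frac{\Gamma}{\sqrt{n_1}}\sum_{j'}\pi_{j'}\sqrt{\Delta_{j'}}\le\frac{\Gamma^{3/2}}m .$$
Collecting terms,
$$\big|\theta(M^s)-\theta(M^\star)-s\sigma\sqrt\Gamma\big|\lesssim\frac{s^2\sigma^2(1+\sqrt\Gamma)}{\lambda m}\le s^2\tilde\rho\,\sigma\sqrt\Gamma. \tag{9}$$

**Step 4: Reduction to a normal mean.** Let $\mathbb Q_s$ be the Gaussian law on $\Omega$ with mean $M^\star+\varepsilon\Psi$ and covariance $\sigma^2I$. By (8), it is within $CL^2\rho$ of $\mathbb P_{M^s}$ in total variation. Under $\mathbb Q_s$, the statistic $X=\langle\Psi,Y-M^\star\rangle/(\sigma\sqrt\Gamma)$ is $N(s,1)$. The orthogonal part of the data is independent of $X$, and its law does not depend on $s$.

Put $\hat s=(\hat\theta-\theta(M^\star))/(\sigma\sqrt\Gamma)$ and $z'=z+CL^2\tilde\rho$. By (9), the event in the theorem at $M=M^s$ implies $|\hat s-s|\le z'$. Condition on the orthogonal part of the data and on any randomization, so that $\hat s=\hat s(X)$. With $\phi=\Phi'$,
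$$\frac1{2L}\int_{\mathbb R}\int_{-L}^L\phi(x-s)\,\mathbf 1\{|\hat s(x)-s|\le z'\}\,ds\,dx\le2\Phi(z')-1+\frac1L .$$
Indeed, for $|x|\le L$ the inner integral is at most $2\Phi(z')-1$, and the region $|x|>L$ contributes at most $1$ to the double integral.

Hence the average of the coverage probabilities over $s\in[-L,L]$ is at most $2\Phi(z')-1+1/L+CL^2\rho$. Since $\Phi$ is Lipschitz, the theorem follows. ∎

## C Proof of Theorem 2

Put $\kappa=\sigma/(\lambda\sqrt h)=\rho\sqrt{m/h}$. By (3), $k\kappa\to0$.

**Step 1: The cost of holding out.** Let $G_j^0,x_j^0,\zeta_j^0,\eta_j^0,\Psi^0$ be the population quantities of the retained panel, padded with zeros. We have $0\preceq G_j-G_j^0\preceq3h\mu rI$, and $\zeta_j$ is the projection of $\zeta_j^0$ onto $\operatorname{col}(U_{(j)})$. Therefore
$$\|\zeta_j^0-\zeta_j\|^2=a_j^\top\big((G^0_j)^{-1}-G_j^{-1}\big)a_j\lesssim\frac hm\|\zeta_j\|^2 .$$
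By (5) and the orthogonality of the $d_j$, deleting the held-out rows changes $\Psi$ by $O(\sqrt{h\Gamma/m})$ in Frobenius norm. The transposed argument, applied to the resulting panel, deletes the columns. Thus
$$\|\Psi^0-\Psi\|_F=o(\sqrt\Gamma). \tag{10}$$

**Step 2: The factor measurements.** With probability tending to one, for each $s$,
$$U_{R_s}^\top U_{R_s}\succeq chI,\qquad V_{C_s}^\top V_{C_s}\succeq chI,\qquad\|E_{R_s,C_s}\|\le C\sigma\sqrt h .$$
The first two bounds follow from (A) and Chebyshev's inequality. The third is [Ver18, Theorem 4.4.5]: an $h\times h$ matrix of independent centered entries with $\psi_2$-norm $O(\sigma)$ has norm $O(\sigma\sqrt h)$ with probability at least $1-2e^{-h}$.

In Steps 2–4, we condition on the held-out sets and on the three blocks $Y_{R_s,C_s}$, and work on this event.

The $r$th singular value of $Y_{R_s,C_s}$ is at least $c\lambda h$. Since $\hat V_s=Y_{R_s,C_s}^\top\hat U_s\hat\Sigma_s^{-1}$, its component orthogonal to $\operatorname{col}(V_{C_s})$ has norm $O(\kappa)$. The same holds for $\hat U_s$. Hence $X_s=V_{C_s}^\top\hat V_s$ and $X_s'=U_{R_s}^\top\hat U_s$ have smallest singular values at least $c\sqrt h$. On retained indices,
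$$Q^s=(U\Lambda+Z^s)X_s,\qquad P^s=(V\Lambda+\tilde Z^s)X_s',$$
where $Z^s=E_{\cdot,C_s}\hat V_sX_s^{-1}$ and $\tilde Z^s=E_{R_s,\cdot}^\top\hat U_s(X_s')^{-1}$.

The retained rows of these six noise matrices are independent and centered, with second moments $O(\sigma^2/h)$. They are also independent of the noise in the retained panel.

**Step 3: The estimated weights.** The vector $\hat\zeta_j$ is unchanged when $Q^1$ or $Q^2$ is multiplied on the right by an invertible matrix. For $s=1,2$ we may therefore take $Q^s=U+Z^s\Lambda^{-1}$ on the retained rows.

Let $\mathcal B$ be the event that $\|Z^s_{(j)}\Lambda^{-1}\|_F^2\le cn_j$ for $s=1,2$ and all $j$, with $c$ small. By Markov's inequality, $\mathbb P(\mathcal B^c)\lesssim k\kappa^2\to0$. Define $\mathcal B'$ in the same way for the columns.

On $\mathcal B$, the matrix $\hat G_j=Q_{(j)}^{2\top}Q^1_{(j)}$ satisfies $\|\hat G_j^{-1}\|\lesssim1/n_j$, and $\|Q^1_{(j)}\|\lesssim\sqrt{n_j}$. Writing $\hat\zeta_j=Q^1_{(j)}\hat x_j$, we have
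$$\hat G_j(\hat x_j-x_j^0)=\Lambda^{-1}Z^{2\top}c_1^{>j}-(\hat G_j-G_j^0)x_j^0 .$$
The right side is a sum of independent centered vectors. Its second moment is $O(\kappa^2\|f_j\|^2)$, because $\|f_j\|^2=\|\zeta_j\|^2+\|c_1^{>j}\|^2$. Consequently,
$$\mathbb E\big[\|\hat x_j-x_j^0\|^2\mathbf 1_{\mathcal B}\big]^{1/2}\lesssim\kappa\|f_j\|/n_j. \tag{11}$$
Since $\hat\zeta_j-\zeta_j^0=Z^1_{(j)}\Lambda^{-1}x_j^0+Q^1_{(j)}(\hat x_j-x_j^0)$, it follows that
$$\mathbb E\big[\|\hat\zeta_j-\zeta_j^0\|^2\mathbf 1_{\mathcal B}\big]^{1/2}\lesssim\kappa\bar\zeta_j,\qquad\text{where }\ \bar\zeta_j:=\|\zeta_j\|+\|c_1^{>j}\|/\sqrt m .$$
The same bound holds for $\hat\eta_j$, with $\bar\eta_j:=\|\eta_j\|+\|c_2^{>j}\|/\sqrt m$.

By (5), $\Psi$ is a signed sum of at most $4k$ terms of the forms $c_1[I_j]\eta_j^\top$, $\zeta_jc_2[J_j]^\top$, $\zeta_j\eta_j^\top$ and $\zeta_j\eta_{j+1}^\top$. Condition (B) gives $\bar\eta_j\lesssim\bar\eta_{j+1}$. By (2), its transpose and Lemma 1(c), each of $\|c_1[I_j]\|\bar\eta_j$, $\bar\zeta_j\|c_2[J_j]\|$ and $\bar\zeta_j\bar\eta_{j+1}$ is $O(\sqrt\Gamma+m^{-1/2})$. Hence
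$$\mathbb E\big[\|\hat\Psi-\Psi^0\|_F\mathbf 1_{\mathcal B\cap\mathcal B'}\big]\lesssim k\kappa(\sqrt\Gamma+m^{-1/2})=k\tilde\rho\sqrt{m/h}\,\sqrt\Gamma=o(\sqrt\Gamma). \tag{12}$$

**Step 4: The bias.** Let $\hat f_j=\hat\zeta_j-c_1^{>j}$ and $\hat g_j=\hat\eta_j-c_2^{>j}$. By construction, $Q^{2\top}\hat f_j=0$, so $\Lambda U^\top\hat f_j=-Z^{2\top}\hat f_j$. Likewise $\Lambda V^\top\hat g_j=-\tilde Z^{2\top}\hat g_j$. Equation (1) gives the exact identity
$$\langle\hat\Psi-W,M^\star\rangle=\sum_{j<k}(Z^{2\top}\hat f_j)^\top\Lambda^{-1}\tilde Z^{2\top}(\hat g_j-\hat g_{j+1}).$$

Split $\hat f_j=(Q^1_{(j)}x_j^0-c_1^{>j})+Q^1_{(j)}(\hat x_j-x_j^0)$. The first part is independent of $Z^2$ and has second moment $O(\|f_j\|^2)$. For the second part, combine $\mathbb E\|Z^{2\top}Q^1_{(j)}\|^2\lesssim\sigma^2n_j/h$ with (11) and Cauchy–Schwarz. This gives
$$\mathbb E\big[\|Z^{2\top}\hat f_j\|\mathbf 1_{\mathcal B}\big]\lesssim\sigma\|f_j\|/\sqrt h,$$
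and similarly for the columns.

The row and column quantities are independent, and $\|g_j\|\le\|g_{j+1}\|$. By Lemma 1(c),
$$\mathbb E\big[|\langle\hat\Psi-W,M^\star\rangle|\mathbf 1_{\mathcal B\cap\mathcal B'}\big]\lesssim\frac{k\sigma^2(1+\sqrt\Gamma)}{\lambda h}\le\frac{k\tilde\rho\,m}{h}\,\sigma\sqrt\Gamma=o(\sigma\sqrt\Gamma). \tag{13}$$

**Step 5: Normality.** The matrix $\hat\Psi-\Psi^0$ is supported on the retained panel and, given the held-out sets, is independent of the noise there. The matrix $\Psi^0-\Psi$ is independent of all the noise. Thus (10), (12) and (13) yield
$$\hat\theta-\theta(M^\star)=\langle\Psi,E\rangle+o_P(\sigma\sqrt\Gamma).$$
We have $v\asymp\sigma^2\Gamma$, and Lemma 1(b) gives $\sum_\Omega\mathbb E(\Psi_{it}E_{it})^4\lesssim v^2/m$. Lyapunov's theorem proves the normal limit.

**Step 6: The variance estimate.** Write $\circ$ for the entrywise product. The fourth-moment bound and Chebyshev's inequality give $\|\Psi\circ E\|_F^2/v\to1$ in probability. As in Step 5, $\|(\hat\Psi-\Psi)\circ E\|_F=o_P(\sqrt v)$. It remains to control $\hat\Psi\circ(\hat M-M^\star)$.

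Condition as in Step 2. We have $\hat\Sigma_3=X_3'^\top(\Lambda+\Xi)X_3$, where
$$\Xi=(X_3')^{-\top}\hat U_3^\top E_{R_3,C_3}\hat V_3X_3^{-1},\qquad\|\Xi\|\lesssim\sigma/\sqrt h=\kappa\lambda .$$
On the retained panel, multiplying out gives
$$\hat M-M^\star=Z^3V^\top+U\tilde Z^{3\top}-U\Xi V^\top+(Z^3-U\Xi)(\Lambda+\Xi)^{-1}(\tilde Z^{3\top}-\Xi V^\top).$$
Each entry has conditional second moment $O(\sigma^2/h)$, and this matrix is conditionally independent of $\hat\Psi$. Hence $\|\hat\Psi\circ(\hat M-M^\star)\|_F^2=O_P(v/h)$. The triangle inequality now gives $\hat v/v\to1$ in probability. ∎

## D Proof of Theorem 3

Write
$$\mathcal R=\sum_{(i,t)\notin\Omega}\frac1{i(i-1)t(t-1)}=\sum_{j<k}\Big(\frac1{n_j}-\frac1N\Big)\Delta_j=\sum_{j<k}\Big(\frac1{n_j}-\frac1{n_{j+1}}\Big)\Big(\frac1{t_{j+1}}-\frac1T\Big).$$
We take all weights equal to one, so that $\bar\Gamma=\Gamma/|\Omega^c|^2$.

**Part (a).** For a constant matrix,
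$$\|\zeta_j\|^2=\frac{(N-n_j)^2}{n_j},\qquad\|d_j\|^2=T^2\Delta_j,\qquad\|\eta_l\|^2=\frac{(T-t_l)^2}{t_l}=\sum_{j<l}\big(T^2\Delta_j-|J_j|\big).$$
Substituting in (2) gives
$$\Gamma=\sum_{j<k}(N-n_j)\Big(\frac{N}{n_j}T^2\Delta_j-|J_j|\Big)=(NT)^2\mathcal R-|\Omega^c| .$$
This is the equality case.

If both factor spaces of $M^\star$ contain the constants, then $\mathbb T$ contains the tangent space of the constant matrix. The weights for $M^\star$ are then admissible for the constant matrix, and minimality in Proposition 1 gives the inequality.

**Part (b), lower bound.** Put $w=\min\{\nu,\xi\}$. We have
$$\mathcal R-\frac1{NT}\le\Gamma_0\le(1+o(1))\mathcal R,\qquad F_\nu(\xi)\ge\xi^2,$$
so it suffices to study $S\mathcal R$. From $\coth y\le1+1/y$, we get
$$0\le(\log F_\nu)'(x)\le\frac1\nu+\frac2x. \tag{14}$$

Let $\delta=1/(1+w)$, and let $j_0$ be the last index with $n_{j_0}\le\delta N$. For large $\xi$ it exists, because $n_1T\le S$, and it satisfies $j_0\le k-1\le\nu$. Since $n_{j_0+1}t_{j_0+1}\le S$, we have
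$$\sum_{j\le j_0}\log\frac{t_j}{t_{j+1}}\ge\xi-\log(1+w).$$
In addition,
$$S\ge\sum_{j\le j_0}n_j(t_j-t_{j+1}),\qquad\mathcal R\ge(1-\delta)\sum_{j\le j_0}\frac{t_j-t_{j+1}}{n_jt_jt_{j+1}} .$$
Cauchy–Schwarz eliminates the $n_j$:
$$S\mathcal R\ge(1-\delta)\Big(\sum_{j\le j_0}\frac{t_j-t_{j+1}}{\sqrt{t_jt_{j+1}}}\Big)^2=(1-\delta)\Big(\sum_{j\le j_0}2\sinh\Big(\tfrac12\log\frac{t_j}{t_{j+1}}\Big)\Big)^2 .$$
Pad the sum with zeros to $\nu$ terms, and apply Jensen's inequality followed by (14). For large $\xi$, this gives
$$S\mathcal R\ge(1-\delta)F_\nu\big(\xi-\log(1+w)\big)\ge\frac w{1+w}(1+w)^{-5/w}F_\nu(\xi).$$
The prefactor is bounded below for $w\ge1$, and tends to one as $w\to\infty$.

**Part (b), upper bound.** For large $\xi$, continuity gives a number $\xi'\in[\xi,\xi+\log(1+2w)]$ such that $q=e^{\xi'/\nu}$ satisfies
$$NTq^{-\nu}\big(1+\nu(1-1/q)\big)=S. \tag{15}$$
Here we used $\nu(1-1/q)\le\min\{\nu,\xi'\}\le2w$ on that interval.

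Take $k=\nu+1$ and
$$n_j=\lfloor Nq^{j-k}\rfloor,\qquad t_j=\lfloor Tq^{1-j}\rfloor .$$
Any corners made redundant by rounding can be deleted, since the formulas for $\mathcal R$ hold for weakly monotone sequences as well.

Before rounding, the area of this staircase is the left side of (15), so $|\Omega|\le S$. Moreover,
$$\min\{N,T\}\,q^{-\nu}\ge\frac{S}{(1+2\xi)\max\{N,T\}}\to\infty,$$
so rounding changes every $n_j$ and $t_j$ by a factor $1+o(1)$, uniformly in $j$.

Replace $n_j$ by its unrounded value, sum by parts, and then replace $t_j$ by its unrounded value. This gives
$$\mathcal R\le\frac{1+o(1)}N\sum_{j\le\nu}q^{k-j}\Delta_j\le\frac{1+o(1)}N\Big(\frac1{t_k}+\sum_{j\le\nu}\frac{(q-1)q^{k-j-1}}{t_{j+1}}\Big)\le(1+o(1))\frac{q^\nu\big(1+\nu(q-1)\big)}{NT}.$$
Now $F_\nu(\xi')=\nu(q-1)\cdot\nu(1-1/q)$, and both factors are at least $w/2$. By (15) and (14),
$$S\mathcal R\le(1+o(1))\Big(1+\frac2w\Big)^2F_\nu(\xi')\le(1+o(1))\Big(1+\frac2w\Big)^2(1+2w)^{3/w}F_\nu(\xi).$$
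This prefactor is bounded for $w\ge1$, and tends to one as $w\to\infty$.

**Part (c).** The unrounded corners satisfy $n_jt_j=NTq^{-\nu}$, so they lie on a hyperbola. For any $M^\star$ satisfying (A),
$$\|\zeta_j\|^2\lesssim\frac{N^2}{n_j},\qquad\|\eta_j\|^2\le\|g_j\|^2=\sum_{l<j}\|d_l\|^2\lesssim\frac{T^2}{t_j}.$$
Summation by parts in (2) gives
$$\frac{\Gamma}{(NT)^2}\lesssim\frac1{Nt_k}+\sum_{j<k}\frac1{t_{j+1}}\Big(\frac1{n_j}-\frac1{n_{j+1}}\Big)\le\mathcal R+\frac1{Nt_k}+\frac1{n_1T}.$$
By (15), the last two terms are $O(\xi/S)$, which is $O(F_\nu(\xi)/S)$. Since $|\Omega^c|=(1-o(1))NT$, this completes the proof. ∎
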